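# Minimax Fault Estimators for Lipschitz Nonlinear Systems: A Monotone Multiplier Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Faults in a globally Lipschitz system can be estimated by appending a chain of integrators to the plant and designing an observer through linear matrix inequalities (LMIs). The usual LMIs are only sufficient. We propose an estimator that stores a finite window of its own past, re-evaluates the nonlinearity on that window, and solves one convex quadratic problem per sampling period. Its parameters come from LMIs whose multipliers increase with the age of the data. These LMIs are feasible for some window exactly when a Hautus-type test holds. They guarantee exponential input-to-state stability (ISS) and a joint $\mathcal L_2$ and $\mathcal L_2$–$\mathcal L_\infty$ bound, without differentiability of the noise. Under the test, the certified $\mathcal L_2$-gains approach the best gains of arbitrary causal estimators. Here "best" refers to the worst case over any number of copies of the plant, coupled by a nonlinearity with the same Lipschitz constant, with a uniform bound on the initial transient. In the same sense, an additional projection enforces any prescribed noise gain while losing a factor arbitrarily close to $\sqrt2$ at most. For a third-order example, the design works for every Lipschitz constant, whereas all constant-gain observers of the usual form fail once that constant exceeds one.

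## 1. Introduction

Maintenance decisions depend on the size of a fault, and this must be inferred from noisy measurements and an imperfect model. Ghanipoor, Murguia, Mohajerin Esfahani and van de Wouw [1] treat this problem for Lipschitz systems using an ultra-local model, in which the fault is the output of a chain of integrators. Their main theorem gives a semidefinite program whose solutions certify ISS, an $\mathcal L_2$-gain from disturbances, and an $\mathcal L_2$–$\mathcal L_\infty$ gain from the noise and its derivative. It does not say whether an estimator exists when the program is infeasible, or whether another estimator has a smaller gain. This paper addresses both questions.

*Existing Literature:* The related work falls into three groups.

*1) Constant-Gain Observers:* LMI designs have been refined through incremental multipliers [2], polytopic descriptions of the nonlinearity [3], and injection of reconstructed output derivatives [4]. Their noise-free error equations share the form of the one in [1]. Section 4 shows that this form is itself an obstacle, whatever Lyapunov function is used. Rajamani and Cho [5] proposed the distance to unobservability as an existence criterion for constant-gain observers, and a gap in that result was pointed out in [6]. We prove a criterion of this type for a different architecture.

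*2) Estimators with Memory:* Moving horizon estimators are robustly stable under incremental detectability [7], but generally require nonconvex optimization. Real-time iterations [8] solve one quadratic problem per step and have local guarantees. Chains of delayed observers compensate for output delays [9]. Our estimator draws on these ideas and on the indefinite least-squares view of $\mathcal H_\infty$ filtering [10].

*3) Converse Results:* Multiplier conditions are known to be lossless for suitable dynamic uncertainties [11]. In optimization, Gram matrices and interpolation give exact worst cases when the dimension is unrestricted [12]. We adopt the latter viewpoint. Our lower bound reveals a hidden word one letter at a time, as in online estimation [13], and separates words as tree codes do [14].

The contributions are the following.

(a) ***Exact Feasibility Test:*** The design is feasible if and only if a Hautus-type condition holds. The condition follows from the LMIs of [1], and it can hold for all Lipschitz constants when those LMIs do not. If it fails, some pair of coupled copies of the plant has no convergent causal estimator.

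(b) ***Minimax Optimality:*** Under this condition, the LMIs recover the optimal trade-off between the $\mathcal L_2$-gains from disturbances and from noise, up to an arbitrarily small margin. The comparison is with all causal estimators, in the worst-case sense of Definition 1.

(c) ***Noise Guarantees:*** The bounds allow simultaneous disturbances and nondifferentiable noise. The noise gain of [1] can also be prescribed freely, at a quantified cost.

Section 2 states the problem and the estimator. Section 3 contains the results, Section 4 an example, and Section 5 the conclusion.

**Notation:** We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $\langle X,Y\rangle=\operatorname{tr}X^\top Y$. A quadratic form applied to a matrix is summed over its columns. The diagonal blocks of a matrix $Z$ acting on $(e,p,w)$ are $Z_{ee},Z_{pp},Z_{ww}$.

## 2. Problem Formulation

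We study the plant of [1], written as

$$
\begin{aligned}
\dot\chi&=A_0\chi+B_0u+S_0\,g(V_0\chi,u,t)+B_ff+B_\omega\omega,\\
y&=C_0\chi+D_ff+D_\nu\nu .
\end{aligned}\tag{1}
$$

Here $f$ is the fault and $\nu$ is the noise. The known input $u$ is measurable, locally bounded, and has at least one component. The function $g$ collects the known nonlinearity and any model of the uncertainty. The signal $\omega$ collects the external disturbance and the remaining model mismatch.

**Assumption 1 (Lipschitz Nonlinearity).** The known Borel function $g$ is $\alpha$-Lipschitz in its first argument, with $\alpha>0$, and $g(0,\cdot,\cdot)$ is locally bounded.

This assumption is in force throughout.

### 2.1. Augmented Dynamics

Fix $r\ge1$. As in [1], put $x=(\chi,f,\dot f,\dots,f^{(r-1)})\in\mathbb R^n$, $w=(\omega,f^{(r)})$ and $v=D_\nu\nu$. Then

$$
\dot x=Ax+B_uu+S\,g(Vx,u,t)+Bw,\qquad y=Cx+v,\qquad f=Hx. \tag{2}
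$$

In (2) we allow all locally square-integrable $w$ and $v$.

A *causal estimator* maps an initial guess $\hat x_0$ and the data $(u,y)$ to a measurable signal $\hat x$, where $\hat x(t)$ uses only the data on $[0,t]$. It may be discontinuous or infinite-dimensional. Write

$$e=\hat x-x,\qquad e_0=\hat x_0-x(0),\qquad \hat f=H\hat x,\qquad e_f=He.$$

The criteria of [1] concern $e_0=0$ and arbitrary $x(0)$ and $u$:

- $J_1$ is the least $c$ with $\int_0^T|e_f|^2\le c^2\int_0^T|w|^2$ for all $T$, when $\nu=0$.
- $J_2$ is the least $c$ with $\sup_t|e_f(t)|^2\le c^2\int_0^\infty(|\nu|^2+|\dot\nu|^2)$, when $w=0$.

### 2.2. Attainable Gains

A *$k$-fold replica* of (2) is the same equation with signals that are matrices with $k$ columns. Its nonlinearity is any $g$ that satisfies Assumption 1 in the Frobenius norm, with the same $\alpha$, and it may couple the columns. A replica is again a plant of the form (1). The LMIs of [1] certify the same gains on all replicas, so replicas are a natural class on which to ask for optimality.

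**Definition 1 (Attainable Pair).** Let $\rho\ge0$ and $\mu\in(0,\infty]$. The pair $(\rho,\mu)$ is *attainable* if there is $\kappa<\infty$ such that every replica has a causal estimator satisfying

$$
\int_0^T|e_f|^2\le\kappa|e_0|^2+\int_0^T\big(\rho|w|^2+\mu|v|^2\big) \tag{3}
$$

for all $T$, initial conditions and inputs. The estimator may depend on $k$ and $g$. For $\mu=\infty$, only $v=0$ is considered and the last term is omitted. Set

$$\rho_*=\inf\{\rho:(\rho,\infty)\text{ is attainable}\}.$$

### 2.3. Fault Estimator

The parameters are a period $h>0$, an integer $N\ge1$, a factor $\lambda\in(0,1]$, weights $\rho,\mu>0$, a symmetric matrix $P_N$, and multipliers

$$0<\tau_0\le\tau_1\le\dots\le\tau_N. \tag{4}$$

Put $\tau_{-1}=\tau_0$, $\mu_0=0$, $\mu_j=\mu$ for $j\ge1$, and $d_j=\tau_j-\lambda\tau_{j-1}\ge0$. Define

$$
\ell_j(e,p,w)=\lambda^j\big(\rho|w|^2+\mu_j|Ce|^2-|He|^2\big)+\lambda\tau_{j-1}|p|^2-\alpha^2\tau_j|Ve|^2 .
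$$

A *path* on an interval is a triple $\xi=(x,p,w)$ with $p,w\in\mathcal L_2$ and $\dot x=Ax+B_uu+Sp+Bw$. Thus a free signal $p$ replaces the nonlinearity. An *increment* is a difference of two paths.

Let $t_m=mh$. At step $m\ge1$, consider the cells $I_j=[t_{m-j-1},t_{m-j}]$, $0\le j\le N$. For an increment $\xi=(e,p,w)$ on their union, set

$$
\mathcal H_m(\xi)=\lambda\,(e^\top P_Ne)(t_{m-N-1})+\sum_{j=0}^N\int_{I_j}\ell_j(\xi).
$$

For $t<0$ put $u=0$ and $g=0$, and start from $\xi_0(t)=(\exp(At)\hat x_0,0,0)$ on $[-Nh,0]$. Step $m$ has two parts.

*Prediction.* Extend $\xi_{m-1}$ over $I_0$ by solving (2) with $w=0$, taking $p=g(Vx,u,t)$ there. Call the extended path $\xi^-=(x^-,p^-,w^-)$. Output $\hat x(t)=x^-(t)$ for $t\in[t_{m-1},t_m)$.

*Correction.* At time $t_m$, find the path $\xi^+$ that minimizes

$$
F_m(\xi)=\mathcal H_m(\xi-\xi^-)+\mu\int_{I_0}|y-Cx|^2+\sum_{j=0}^Nd_j\int_{I_j}|p-g(Vx^-,u,t)|^2 . \tag{5}
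$$

Let $\xi_m$ be its restriction to $[t_{m-N},t_m]$.

The estimate has no delay. In (5), $g$ is evaluated along a known signal, so $F_m$ is quadratic, with the same Hessian at every step. When this Hessian is coercive, $\xi^+-\xi^-$ is a fixed linear function of the residuals $y-Cx^-$ and $g(Vx^-,u,t)-p^-$. The second residual arises because later measurements have changed the estimates of past states.

**Problem 1 (Optimal Fault Reconstruction).** Determine when this estimator can be made ISS on all replicas. In that case, choose its parameters by convex optimization so as to approach every attainable pair.

## 3. Fault Estimator Design

### 3.1. ISS and Performance Bounds

For symmetric matrices $P_0,\dots,P_N$, put $P_{N+1}=\lambda P_N$. The design conditions are

$$
\begin{bmatrix}
X_{ij}&P_iS&P_iB\\ *&-\lambda\tau_{j-1}I&0\\ *&*&-\lambda^j\rho I
\end{bmatrix}\prec0\qquad(0\le j\le N,\ i\in\{j,j+1\}), \tag{6a}
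$$

$$
\begin{bmatrix}P_i&H^\top\\ H&\sigma I\end{bmatrix}\succ0\qquad(i=0,1), \tag{6b}
$$

where

$$
X_{ij}=\frac{P_j-P_{j+1}}h+A^\top P_i+P_iA+\alpha^2\tau_jV^\top V+\lambda^j(H^\top H-\mu_jC^\top C).
$$

A *solution of (6)* is understood to satisfy (4) as well. The matrices $P_2,\dots,P_N$ may be indefinite. For fixed $h,N,\lambda$, the conditions are LMIs in all other variables, including $\rho,\mu,\sigma$. Since (6) is strict, a solution for $\lambda=1$ remains a solution for some $\lambda<1$.

**Proposition 1 (ISS and Joint Gain Bound).** *Given a solution of (6) with $\lambda<1$, the estimator is well defined. There are $K,\beta,\kappa>0$, independent of the replica, such that for all $T\ge0$,*

$$
|e(T)|^2\le K\,\mathcal E(T),\qquad 
\mathcal E(T):=\mathrm e^{-\beta T}|e_0|^2+\int_0^T\mathrm e^{-\beta(T-t)}\big(|w|^2+|v|^2\big)dt, \tag{7}
$$

$$
\frac1\sigma|e_f(T)|^2+\int_0^T|e_f|^2\le\kappa|e_0|^2+\int_0^T\big(\rho|w|^2+\mu|v|^2\big). \tag{8}
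$$

***Proof:*** See Appendix A. ∎

**Remark 1 (Exact Estimation).** By (7), polynomial faults of degree less than $r$ are recovered exponentially when $\omega=\nu=0$. Neither bound involves $\dot\nu$.

### 3.2. Feasibility Criterion

**Condition (H).** There are no $s\in\mathbb C$ with $\operatorname{Re}s\ge0$ and complex vectors $e\ne0$ and $p$ such that

$$se=Ae+Sp,\qquad Ce=0,\qquad |p|\le\alpha|Ve|. \tag{9}$$

Equivalently, $(A+S\Delta V,C)$ is detectable for every constant complex matrix $\Delta$ with $\|\Delta\|\le\alpha$.

**Proposition 2 (Feasibility).** *If (H) holds, then (6) has a solution for some $h,N,\rho,\mu,\sigma$ and $\lambda<1$. If (H) fails, there is a two-fold replica with linear $g$ on which no causal estimator achieves $e(t)\to0$ for all initial conditions, even with $w=v=0$.*

***Proof:*** See Appendix B. ∎

**Remark 2 (Order of the Fault Model).** The first equation in (9) forces all fault derivatives to vanish, and also the fault itself if $s\ne0$. Hence feasibility does not depend on $r$.

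### 3.3. Necessity of the LMIs

**Proposition 3 (Converse).** *Assume (H). Let $(\rho',\mu')$ be attainable and $\rho>\rho'$. If $\mu'<\infty$, take any $\mu>\mu'$. Then (6) is feasible with these $\rho,\mu$, with $\lambda=1$ and some $\sigma$, whenever $h$ is small enough and $Nh$ is large enough. If $\mu'=\infty$, the same holds for some finite $\mu$.*

***Proof:*** See Appendix C. ∎

The ordering (4) enters both directions. In Proposition 1 it makes the weights $d_j$ nonnegative. In Proposition 3 it corresponds, by duality, to a monotone curve of Gram matrices. From this curve we build a memoryless nonlinearity that defeats every causal estimator.

### 3.4. Prescribed Noise Gain

Inequality (8) gives $J_2\le\|D_\nu\|\sqrt{\mu\sigma}$. Any other value $c>0$ can be imposed afterwards. Let $x^\circ$ solve (2) with $w=0$ and $x^\circ(0)=\hat x_0$, and put

$$
R(t)^2=\inf\Big\{\int_0^\infty\big(|\tilde\nu|^2+|\dot{\tilde\nu}|^2\big):\ D_\nu\tilde\nu=y-Cx^\circ\text{ on }[0,t]\Big\},
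$$

with $\inf\emptyset=\infty$. The *projected estimator* reports, in place of $\hat f(t)$, its projection $\tilde f(t)$ onto the closed ball $\mathcal B(t)$ with center $Hx^\circ(t)$ and radius $cR(t)$. The recursion of Section 2.3 is unchanged.

**Proposition 4 (Projection).** *Under the hypotheses of Proposition 1, the projected estimator satisfies (7) with a larger $K$, and has $J_2\le c$. If any causal estimator for the same plant has gains $J_1'$ and $J_2'\le c$, then the projected estimator has $J_1^2\le\rho+(J_1')^2$.*

***Proof:*** See Appendix D. ∎

### 3.5. Optimal Fault Estimator Design

**Theorem 1 (Minimax Fault Estimator).** *Under Assumption 1, the following are equivalent:*

- *Condition (H) holds.*
- *The LMIs (6) have a solution for some $h,N,\rho,\mu,\sigma$ and $\lambda<1$.*
- *Every two-fold replica has a causal estimator with $e(t)\to0$ whenever $w=v=0$.*

*When they hold, so do the following statements.*

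1. *Each solution with $\lambda<1$ gives an estimator satisfying (7) and (8) on the plant and all its replicas. In particular, $J_1\le\sqrt\rho$ and $J_2\le\|D_\nu\|\sqrt{\mu\sigma}$.*
2. *The pairs $(\rho,\mu)$ certified by (6), over all $h$ and $N$, have the same closure as the attainable pairs with finite $\mu$. The infimum of the certified $\rho$ equals the noise-free minimax value $\rho_*$.*
3. *Suppose a family of causal estimators attains $(\rho',\infty)$, and its member for the given plant has $J_2\le c$, where $c>0$. For each $\varepsilon>0$, some projected estimator satisfies (7), $J_2\le c$ and $J_1\le\sqrt{2\rho'}+\varepsilon$.*

***Proof:*** The equivalence and item 1 follow from Propositions 1 and 2. By (8), a certified pair $(\rho,\mu)$ is attainable, and so is $(\rho,\infty)$. Proposition 3 gives the reverse statements in item 2. For item 3, take $\rho$ close to $\rho'$ in Proposition 3 and apply Proposition 4 with $(J_1')^2\le\rho'$. ∎

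The design therefore has three steps:

1. Form (2) and choose $h$ and $N$.
2. Minimize $\rho$ subject to (4) and (6) with $\lambda=1$, adding bounds on $\mu$ and $\sigma$ if desired. Refine and lengthen the window if necessary.
3. Lower $\lambda$ slightly and run the estimator of Section 2.3.

**Remark 3 (Comparison with [1]).** Suppose the program of [1] has a solution with squared gain bound $\rho_0$. Its LMIs remain valid after a Kronecker product with $I_k$. For $\nu=0$, the Lyapunov function $e^\top Pe$ of [1, Appendices A and B] then decays exponentially on each replica when $w=0$. In general its derivative is at most $a(\rho_0|w|^2-|e_f|^2)$, with $a>0$ fixed. Hence (H) holds and $\rho_*\le\rho_0$. Theorem 1 thus covers every plant covered by [1], with a certified disturbance gain that is no worse, up to an arbitrarily small margin.

**Remark 4 (Limitations).**

- *Worst-case optimality.* A particular $g$, or a single copy of the plant, may admit a smaller gain. For finite $\mu$, the lower bound lets noise act on every sensor.
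- *Memory.* The estimator stores signals on a finite interval. We give no bound on the $N$ needed for a given accuracy.
- *Mixed criterion.* The trade-off between $J_1$ and $J_2$ is settled only up to the factor in item 3. The projection uses an open-loop simulation $x^\circ$, which may diverge although the estimation error is ISS. Items 1 and 2 do not use it.

## 4. An Analytical Example

Consider, with any $r\ge1$,

$$
\dot\chi_1=\chi_1+\chi_2,\quad \dot\chi_2=\chi_2+\chi_3,\quad \dot\chi_3=\chi_1+\alpha\sin\chi_2+u+f,\quad y=\chi_3+\nu, \tag{10}
$$

where $g(q)=\alpha\sin q$. The observer of [1], with constant gains $E,L,J$, has the unperturbed error equation

$$
\dot e=\tilde Ae+\tilde S\big(g(Vx+\tilde Ve)-g(Vx)\big), \tag{11}
$$

where $\tilde A=(I+EC)A-LC$, $\tilde S=(I+EC)S$ and $\tilde V=V-JC$. The observers of [2, 3] lead to the same form, as does the main design of [4] once its derivative reconstruction has converged.

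**Proposition 5 (Unbounded Improvement).** *System (10) satisfies (H) for every $\alpha$. If $\alpha>1$, then for all $E,L,J$ there is a fault-free equilibrium of (10) at which the origin of (11) is unstable.*

***Proof:*** Let $\zeta$ be the fault coordinate of $e$ in (9). We have $e_3=0$, $(s-1)e_2=0$ and $(s-1)e_1=e_2$. Thus $Ve=e_2=0$, so $p=0$ and $e_1+\zeta=0$. If $s\ne1$ then $e_1=0$, and if $s=1$ then $\zeta=0$. With Remark 2, this gives $e=0$.

For the second claim we use Tannenbaum's gain-margin argument [15]. Each point $\chi=(-q,q,-q)$ is an equilibrium for $u=q-\alpha\sin q$. The linearization of (11) there is $\tilde A+(\alpha\cos q)\tilde S\tilde V$. Suppose none of these matrices has an eigenvalue with positive real part. Then $G(s)=\tilde V(sI-\tilde A)^{-1}\tilde S$ is holomorphic for $\operatorname{Re}s>0$, and $\alpha G$ takes its values there in

$$\Omega=\mathbb C\setminus\big((-\infty,-1]\cup[1,\infty)\big).$$

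For all gains, the first two unit vectors satisfy $(I-\tilde A)b_1=-\tilde S$ and $(I-\tilde A)b_2=-b_1$. Therefore $G(1)=0$ and $G'(1)=-1$.

The map $\psi(z)=2z/(1+z^2)$ is conformal from the unit disk onto $\Omega$. So $z\mapsto\psi^{-1}\big(\alpha G(\frac{1+z}{1-z})\big)$ maps the disk into itself, fixes $0$, and has derivative $-\alpha$ there. The Schwarz lemma gives $\alpha\le1$. ∎

## 5. Conclusion

Re-evaluating the nonlinearity on past estimates removes an obstruction that no constant-gain observer of the form (11) can avoid. With multipliers that increase with age, the design remains convex and its feasibility reduces to a Hautus-type test. Its $\mathcal L_2$-gains approach the minimax values over replicas. Bounds on the window size and the exact trade-off between $J_1$ and $J_2$ are not determined here.

## Appendix A. Proof of Proposition 1

Fix a step $m$. Let $P(t)$ be affine on each cell, with $P(t_{m-j})=P_j$. On $I_j$, a convex combination of the two inequalities (6a) gives, for every increment $\xi$ and a fixed $\epsilon>0$,

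$$\frac d{dt}\,e^\top P(t)e+\epsilon|\xi|^2\le\ell_j(\xi). \tag{12}$$

Integrating and using $P_0\succ0$ yields $\mathcal H_m(\xi)\ge\epsilon\int|\xi|^2$. The increments form a closed subspace of $\mathcal L_2$, on which $\mathcal H_m$ is continuous. The quadratic part $\mathcal H_m^+$ of $F_m$ dominates $\mathcal H_m$. Hence $F_m\ge0$ has a unique minimizer.

The form $\mathcal H_m^+$ is obtained from $\mathcal H_m$ by replacing $\ell_j$ with

$$\ell_j^+=\lambda^j\big(\rho|w|^2+\mu|Ce|^2-|He|^2\big)+\tau_j\big(|p|^2-\alpha^2|Ve|^2\big)\ \ge\ \ell_j .$$

Let $\xi^\star=(x,g(Vx,u,t),w)$ be the true path, extended to $t<0$ by $(\exp(At)x(0),0,0)$. Define

$$\mathcal W_m=(e^\top P_Ne)(t_{m-N})+\sum_{j=0}^{N-1}\int_{I_j}\ell_j^+,\qquad\text{evaluated on }\xi_m-\xi^\star .$$

Then $\mathcal W_0$ is a fixed quadratic form in $e_0$, so $\mathcal W_0\le\kappa|e_0|^2$. Integrating (12) over $I_N$, and then expanding $F_m$ about its minimizer, gives

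$$\mathcal W_m\le\mathcal H_m^+(\xi^+-\xi^\star)=F_m(\xi^\star)-F_m(\xi^+)\le F_m(\xi^\star). \tag{13}$$

Now evaluate all forms on $\xi^--\xi^\star$. By Assumption 1, the $j$th term of the sum in (5), at $\xi^\star$, is at most $d_j\alpha^2\int_{I_j}|Ve|^2$. Moreover,

$$
\begin{aligned}
\ell_j+d_j\alpha^2|Ve|^2&=\lambda\ell_{j-1}^+&&(j\ge1),\\
\ell_0+d_0\alpha^2|Ve|^2&\le\rho|w|^2-|e_f|^2&&\text{on }I_0 .
\end{aligned}\tag{14}
$$

The first line is an identity. The second holds because $w^-=0$ and $p^-=g(Vx^-,u,t)$ on $I_0$. For $j\ge1$, cell $j$ of step $m$ is cell $j-1$ of step $m-1$, and $\xi^-=\xi_{m-1}$ there. Thus (13) and (14) give

$$\mathcal W_m\le\lambda\mathcal W_{m-1}+\int_{t_{m-1}}^{t_m}\big(\rho|w|^2+\mu|v|^2-|e_f|^2\big). \tag{15}$$

For $T\in[t_{m-1},t_m)$, integrate (12) along $\xi^--\xi^\star$ up to $T$ and use (14) again:

$$e(T)^\top P(T)e(T)\le\lambda\mathcal W_{m-1}+\int_{t_{m-1}}^T\big(\rho|w|^2-|e_f|^2\big). \tag{16}$$

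The matrix $P(T)$ is a convex combination of $P_0$ and $P_1$. By (6b), it is uniformly positive definite and dominates $H^\top H/\sigma$. Taking $T=t_{m-1}$ shows that $\mathcal W_{m-1}\ge0$. We may therefore replace $\lambda$ by $1$ in (15) and (16) and sum, which proves (8). Keeping $\lambda$ and dropping the terms $-|e_f|^2$ proves (7), with $\beta=-h^{-1}\log\lambda$. No constant depends on $k$ or $g$. ∎

## Appendix B. Proof of Proposition 2

For $\xi=(e,p,w)$, define symmetric matrices by

$$
\begin{aligned}
\xi^\top\Gamma(P)\xi&=2e^\top P(Ae+Sp+Bw),\\
\xi^\top Q_{\rho,\mu}\xi&=|He|^2-\rho|w|^2-\mu|Ce|^2,\\
\xi^\top Q_g\xi&=\alpha^2|Ve|^2-|p|^2 .
\end{aligned}
$$

A *profile* is a pair $(P,\tau)$ of functions of the age $\theta\ge0$, both constant for large $\theta$. We require $P$ to be symmetric and $C^1$ with $P(0)\succ0$, and $\tau$ to be continuous, nonnegative and nondecreasing. The profile *certifies* $(\rho,\mu)$ if, for all $\theta$,

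$$\Phi(\theta):=\Gamma(P(\theta))-\operatorname{diag}(P'(\theta),0,0)+\tau(\theta)Q_g+Q_{\rho,\mu}\prec0. \tag{17}$$

**Lemma 1 (Sampling).** *If a profile certifies $(\rho,\mu)$, then (6) is feasible with $\lambda=1$ and some $\sigma$, for all small $h$ and large $Nh$.*

*Proof.* Let the profile be constant beyond $Nh$. Set $\tau_j=\tau(jh)$, $P_j=P(jh)$ for $j\ge1$, and $P_0=P(0)-h\mu C^\top C$. The last choice compensates for $\mu_0=0$. As $h\to0$, the matrices in (6a) differ from $\Phi(jh)$ by $o(1)$, uniformly in $j$ and $N$, while $\Phi$ is uniformly negative definite. The $pp$ block of (17) gives $\tau_0>0$. Finally $P_0,P_1\succ0$ for small $h$, so (6b) holds for large $\sigma$. ∎

**Lemma 2 (Existence of a Profile).** *Under (H), some profile certifies some pair $(\bar\rho,\bar\mu)$.*

*Proof.* We first show that for each $a\ge0$ there are a symmetric $\Pi$ and $\mu>0$ such that

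$$2e^\top\Pi\big((A-aI)e+Sp\big)+\alpha^2|Ve|^2-|p|^2-\mu|Ce|^2<0\quad\text{for }(e,p)\ne0. \tag{18}$$

This step follows Rantzer's proof of the Kalman–Yakubovich–Popov lemma [16]. If (18) is infeasible, separation gives a nonzero positive semidefinite matrix. Factoring it gives real matrices $(X,U)\ne0$ with

$$CX=0,\qquad |U|\le\alpha|VX|,\qquad XY^\top+YX^\top=0,\qquad Y:=(A-aI)X+SU .$$

Then $(X-Y)(X-Y)^\top=(X+Y)(X+Y)^\top$, so $X-Y=(X+Y)O$ for an orthogonal $O$. Expand $\alpha^2|VX|^2-|U|^2\ge0$ in an orthonormal complex eigenbasis of $O$. Some eigenvector $z$, with eigenvalue $o$, gives a nonzero pair $(e,p)=(Xz,Uz)$ with $|p|\le\alpha|Ve|$. In particular $e\ne0$. Since $(1-o)e=(1+o)Yz$, we have $o\ne-1$. Thus (9) holds with $s=a+\frac{1-o}{1+o}$, whose real part is $a$. This contradicts (H).

For large $\bar a$, (18) holds at $a=\bar a$ with $\Pi=I$. The inequality is open in $a$, affine in $\Pi$, and preserved when $\mu$ increases. A partition of unity therefore gives a smooth family $\Pi_a$ on $[0,\bar a]$, with $\Pi_{\bar a}=I$, and a single $\mu$ for which the left side of (18) is at most $-2\epsilon(|e|^2+|p|^2)$.

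Let $a(\theta)$ decrease smoothly from $a(0)=\bar a$ to $0$ over a finite interval, and vanish afterwards. Choose it so slowly that $\|\frac d{d\theta}\Pi_{a(\theta)}\|\le\epsilon$. Put

$$\tau(\theta)=\tau(0)\exp\Big(2\int_0^\theta a\Big),\qquad P(\theta)=\tau(\theta)\Pi_{a(\theta)},\qquad\bar\mu=\mu\max\tau .$$

This is a profile, and $P'=2aP+\tau\frac d{d\theta}\Pi_{a(\theta)}$. For $w=0$ we obtain

$$\xi^\top\Phi(\theta)\xi\le|He|^2-\epsilon\tau(\theta)(|e|^2+|p|^2).$$

This is uniformly negative definite if $\tau(0)$ is large. A large $\bar\rho$ then gives (17) by a Schur complement. ∎

Lemmas 1 and 2 prove the first claim of Proposition 2.

For the second, let (9) hold. As for complex stability radii [17], take $\Delta=p(Ve)^*/|Ve|^2$, or $\Delta=0$ if $Ve=0$. Then $\|\Delta\|\le\alpha$ and $\Delta Ve=p$. Identify complex vectors with real two-column matrices, and set $g(q)=\Delta q$. With $u=w=v=0$, both solutions $x(t)=\pm\exp(st)e$ give $y=0$. Started from $\hat x_0=0$, an estimator returns the same signal for both. It cannot converge to both, because $\operatorname{Re}s\ge0$. ∎

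## Appendix C. Proof of Proposition 3

Consider a linear system $\dot z=\mathbf Az+\mathbf Bq$ with $z\in\mathbb R^k$. A *Gram curve* is a bounded measurable function $Z(t)\succeq0$, partitioned according to $(z,q)$, such that $Z_{zz}$ is absolutely continuous and

$$\dot Z_{zz}=\mathbf AZ_{zz}+\mathbf BZ_{qz}+(\mathbf AZ_{zz}+\mathbf BZ_{qz})^\top\quad\text{a.e.}$$

For the system $\dot e=Ae+Sp+Bw$, denote the right side by $\Lambda(Z)$. Then $\langle\Gamma(P),Z\rangle=\langle P,\Lambda(Z)\rangle$.

**Lemma 3 (Realization).** *For every Gram curve on $[0,T]$, the system has a solution $(z,q)$ with $k$ columns such that $zz^\top=Z_{zz}$ everywhere and $qq^\top\preceq Z_{qq}$ a.e.*

*Proof.* Put $X_\epsilon=Z_{zz}+\epsilon\exp(\mathbf At)\exp(\mathbf A^\top t)\succ0$ and $F_\epsilon=Z_{qz}X_\epsilon^{-1}$. Solve $\dot z_\epsilon=(\mathbf A+\mathbf BF_\epsilon)z_\epsilon$ from $z_\epsilon(0)=X_\epsilon(0)^{1/2}$. The matrices $z_\epsilon z_\epsilon^\top$ and $X_\epsilon$ solve the same linear initial value problem, so they agree. For $q_\epsilon=F_\epsilon z_\epsilon$, a Schur complement gives

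$$q_\epsilon q_\epsilon^\top=Z_{qz}X_\epsilon^{-1}Z_{zq}\preceq Z_{qq}.$$

This constraint defines a bounded closed convex subset of $\mathcal L_2$. Along a sequence $\epsilon\to0$, the inputs converge weakly within that set, and the states converge pointwise. ∎

By Lemma 1, it suffices to find a certifying profile. Suppose there is none for $(\rho,\mu)$. If $\mu'=\infty$, suppose there is none for any finite $\mu$.

**Step 1: A monotone dual curve.** The functions $\Phi$ in (17) form a convex set of continuous symmetric matrix functions on the compact interval $[0,\infty]$. If $\mu'=\infty$, we let $\mu$ vary as well. This set misses the open cone of everywhere negative definite functions.

The Hahn–Banach and Riesz theorems give a nonzero finite positive semidefinite matrix measure $\mathsf m$ with $\int\langle\Phi,d\mathsf m\rangle\ge0$ for all these $\Phi$. Write $\bar{\mathsf m}=\mathsf m([0,\infty])$. Since $P$ and $\tau$ can be scaled independently, every profile satisfies

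$$
\langle Q_{\rho,\mu},\bar{\mathsf m}\rangle\ge0,\qquad
\int\tau\langle Q_g,d\mathsf m\rangle\ge0,\qquad
\int\langle\Gamma(P),d\mathsf m\rangle\ge\int\langle P',d\mathsf m_{ee}\rangle. \tag{19}
$$

Define $W(\theta)=\mathsf m((\theta,\infty])$. This function is bounded, positive semidefinite, right-continuous and nonincreasing. Letting $\tau$ approach the indicator of $(\theta,\infty]$ gives

$$\operatorname{tr}W_{pp}(\theta)\le\alpha^2\operatorname{tr}VW_{ee}(\theta)V^\top. \tag{20}$$

The last inequality in (19) extends to $P(0)=0$ by a limit. It is then an equality, since $-P$ is also allowed. Take $P(\theta)=\int_0^\theta\Psi$, with $\Psi$ continuous, symmetric and compactly supported in $[0,\infty)$. Fubini's theorem shows that $d\mathsf m_{ee}=\Lambda(W)\,d\theta$ on $[0,\infty)$. Hence $W_{ee}$ is absolutely continuous, with

$$W_{ee}'=-\Lambda(W),\qquad W_{ee}(0)=\bar{\mathsf m}_{ee}. \tag{21}$$

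Put $m_w=\operatorname{tr}\bar{\mathsf m}_{ww}$ and $m_y=\operatorname{tr}C\bar{\mathsf m}_{ee}C^\top$. For the profile of Lemma 2, (19) gives

$$0>\int\langle\Phi,d\mathsf m\rangle\ge-\bar\rho\,m_w-\bar\mu\,m_y .$$

So $m_w+m_y>0$. If $\mu'=\infty$, the first inequality in (19) holds for every $\mu$, so $m_y=0$ and $CW_{ee}C^\top\equiv0$. In that case read $\mu'$ as $0$ in the formulas below. In both cases, (19), (21) and $W_{ww}(0)\preceq\bar{\mathsf m}_{ww}$ give

$$\langle Q_{\rho',\mu'},W(0)\rangle\ge(\rho-\rho')m_w+(\mu-\mu')m_y>0 .$$

By right-continuity, we can fix $\delta>0$ with

$$\int_0^\delta\langle Q_{\rho',\mu'},W(\theta)\rangle\,d\theta>0. \tag{22}$$

**Step 2: A tree of trajectories.** Fix an integer $M\ge2$. Put $s_l=l\delta$ and $T=s_M$. For $1\le l\le M$ and $0\le t\le s_l$, define

$$Z_l(t)=W(s_l-t)-W(s_{l+1}-t),$$

omitting the second term when $l=M$. For $t>s_l$, continue the $ee$ block by $\dot X=AX+XA^\top$ and set the other blocks to zero. By monotonicity and (21), each $Z_l$ is a Gram curve on $[0,T]$. Also,

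$$\sum_{i\ge l}Z_i(t)=W(s_l-t)\qquad(t\le s_l).$$

Consider the words $\mathbf a\in\{1,\dots,M\}^M$. Let $R_l(\mathbf a,\mathbf b)=1$ if the first $l$ letters of $\mathbf a$ and $\mathbf b$ agree, and $0$ otherwise. Then $R_l\succeq0$. After reordering coordinates, $\sum_lR_l\otimes Z_l$ is a Gram curve for $M^M$ uncoupled copies of $\dot e=Ae+Sp+Bw$.

Lemma 3 gives, for each word, a solution $(x^{\mathbf a},p^{\mathbf a},w^{\mathbf a})$ with $k=nM^M$ columns. The diagonal blocks of the Gram curve give

$$|x^{\mathbf a}(0)|^2=\operatorname{tr}W_{ee}(\delta),\qquad |w^{\mathbf a}(t)|^2\le\operatorname{tr}W_{ww}(s_l-t)\quad\text{a.e. on }(s_{l-1},s_l). \tag{23}$$

Suppose $\mathbf a$ and $\mathbf b$ first differ at letter $l$. Then $R_i(\mathbf a,\mathbf a)+R_i(\mathbf b,\mathbf b)-2R_i(\mathbf a,\mathbf b)$ equals $2$ for $i\ge l$ and $0$ otherwise. So, for $t\le s_l$,

$$(x^{\mathbf a}-x^{\mathbf b})(x^{\mathbf a}-x^{\mathbf b})^\top=2W_{ee}(s_l-t). \tag{24}$$

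By (20), for almost all such $t$,

$$|p^{\mathbf a}-p^{\mathbf b}|^2\le2\operatorname{tr}W_{pp}(s_l-t)\le\alpha^2|Vx^{\mathbf a}-Vx^{\mathbf b}|^2. \tag{25}$$

**Step 3: One nonlinearity for all words.** At time $t\in[s_{l-1},s_l)$, a *cluster* is the set of all words with given first $l-1$ letters. On this interval let $u^{\mathbf a}$ be a constant that identifies the cluster of $\mathbf a$. Add to $x^{\mathbf a}$ the response of $\dot x=Ax+B_uu^{\mathbf a}$ from zero. Words in the same cluster have had the same input so far. Hence (23) is unchanged, and (24) and (25) still hold within clusters.

For almost every $t$, the map $Vx^{\mathbf a}(t)\mapsto p^{\mathbf a}(t)$ is therefore $\alpha$-Lipschitz on each cluster. Kirszbraun's theorem [18] states that a Lipschitz map from a subset of a Euclidean space into a Euclidean space extends to the whole space with the same constant. Let $g(\cdot,u,t)$ be such an extension when $u$ labels a cluster at time $t$. Set $g=0$ for all other $(u,t)$, including the exceptional times.

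The extension can be chosen measurably in $t$. Adjoin the points of a countable dense set one at a time. At each point, the admissible values form a nonempty intersection of finitely many closed balls. Take its element of least norm, which is a Borel function of the centers and radii, and finally extend by continuity. The data are essentially bounded, so $g$ satisfies Assumption 1. Every $x^{\mathbf a}$ now solves the same replica on $[0,T]$.

**Step 4: The error of any estimator.** Let $y^{\mathbf a}(t)$ be the mean of $Cx^{\mathbf b}(t)$ over the current cluster of $\mathbf a$, and put $v^{\mathbf a}=y^{\mathbf a}-Cx^{\mathbf a}$. Take $\hat x_0=0$. The data up to time $t$ agree within each cluster, so any causal estimate at time $t$ is constant on it.

Let $\mathbb E$ denote the average over words, and put $\theta=s_l-t$ for $t\in[s_{l-1},s_l)$. The variance within a cluster is half the mean squared distance between two independent uniform members. These differ at letter $l$ with probability $1-1/M$. By (24) and the monotonicity of $W$,

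$$
\mathbb E|e_f(t)|^2\ge\Big(1-\frac1M\Big)\operatorname{tr}HW_{ee}(\theta)H^\top,\qquad
\mathbb E|v^{\mathbf a}(t)|^2\le\operatorname{tr}CW_{ee}(\theta)C^\top .
$$

In the noise-free case the second bound gives $v^{\mathbf a}=0$, as Definition 1 requires.

Now average (3), for the attainable pair, over all words. Use (23) and divide by the number $M$ of intervals:

$$
\int_0^\delta\langle Q_{\rho',\mu'},W(\theta)\rangle\,d\theta\le\frac1M\Big(\kappa\operatorname{tr}W_{ee}(\delta)+\int_0^\delta\operatorname{tr}HW_{ee}(\theta)H^\top d\theta\Big).
$$

The constant $\kappa$ does not depend on the replica. Letting $M\to\infty$ contradicts (22). ∎

## Appendix D. Proof of Proposition 4

If $e_0=0$ and $w=0$, then $f=Hx^\circ$ and the actual noise is admissible in the definition of $R(t)$. Thus $J_2\le c$.

Let $D(t)$ be the distance from $f(t)$ to $\mathcal B(t)$, and let $\pi$ be the projection onto this ball. Put $a=\pi\hat f-\pi f$, $b=\hat f-\pi\hat f$ and $d=f-\pi f$. Then $a^\top b\ge0$, and

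$$|a+b-d|^2+|d|^2-|a-d|^2=2a^\top b+|b-d|^2\ge0 .$$

In other words,

$$|\tilde f-f|^2\le|\hat f-f|^2+D^2. \tag{26}$$

For each $\tilde\nu$ admissible in $R(t)$, the data on $[0,t]$ are also produced by $x^\circ$ with noise $\tilde\nu$. Any causal estimator with $J_2'\le c$ must therefore take its value in $\mathcal B(t)$, and its error is at least $D(t)$. For $e_0=0$ and $\nu=0$, this gives $\int_0^TD^2\le(J_1')^2\int_0^T|w|^2$. With (8) and (26), it follows that $J_1^2\le\rho+(J_1')^2$.

For (7), it remains by (26) to show that $D^2\le K'\mathcal E$ for a constant $K'$. We may assume $R(t)<\infty$. Feed the unprojected estimator the data $(\hat x_0,u,Cx^\circ)$. By (7), it returns $x^\circ$. The same data arise from the true state with noise $v-(y-Cx^\circ)$. A second use of (7) shows that $\varphi=f-Hx^\circ$ satisfies

$$|\varphi(t)|^2\le2K\mathcal E(t)+2K\int_0^t\mathrm e^{-\beta(t-s)}|y-Cx^\circ|^2ds .$$

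For $t\ge L>0$, integration gives

$$\int_{t-L}^t|\varphi|^2\le2KL\mathrm e^{\beta L}\mathcal E(t)+\frac{2K}\beta\|D_\nu\|^2R(t)^2 .$$

Also $\varphi^{(r)}=f^{(r)}$, so $\int_{t-L}^t|\varphi^{(r)}|^2\le\mathrm e^{\beta L}\mathcal E(t)$. The one-dimensional Sobolev inequality, rescaled to $[t-L,t]$, reads

$$|\varphi(t)|^2\le C_r\Big(L^{-1}\int_{t-L}^t|\varphi|^2+L^{2r-1}\int_{t-L}^t|\varphi^{(r)}|^2\Big).$$

Choose $L$ with $2C_rK\|D_\nu\|^2\le\beta Lc^2$. Then $|\varphi|^2\le c^2R^2+K'\mathcal E$ for $t\ge L$. Since $D=\max(|\varphi|-cR,0)$, we get $D^2\le K'\mathcal E$. For $t\le L$, Grönwall's inequality gives $|\varphi|^2\le K'\mathcal E$ directly, after enlarging $K'$. ∎

## References

[1] F. Ghanipoor, C. Murguia, P. Mohajerin Esfahani, N. van de Wouw. Robust fault estimators for nonlinear systems: An ultra-local model design. arXiv:2305.14036.

[2] M. Corless, A. Chakrabarty. $\mathcal L_2$ observers for a class of nonlinear systems with unknown inputs. arXiv:1902.08288.

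[3] A. Zemouche, M. Boutayeb. On LMI conditions to design observers for Lipschitz nonlinear systems. *Automatica* 49, 2013.

[4] A. M. Annabi. Observer design for Lur'e-type systems via injection of a reconstructed nonlinear output. arXiv:2606.24656.

[5] R. Rajamani, Y. M. Cho. Existence and design of observers for nonlinear systems: Relation to distance to unobservability. *Int. J. Control* 69, 1998.

[6] C. Aboky, G. Sallet, J.-C. Vivalda. Observers for Lipschitz non-linear systems. *Int. J. Control* 75, 2002.

[7] J. D. Schiller, M. A. Müller. Robust stability of moving horizon estimation for continuous-time systems. *at–Automatisierungstechnik* 72, 2024.

[8] A. Wynn, M. Vukov, M. Diehl. Convergence guarantees for moving horizon estimation based on the real-time iteration scheme. *IEEE Trans. Autom. Control* 59, 2014.

[9] A. Germani, C. Manes, P. Pepe. A new approach to state observation of nonlinear systems with delayed output. *IEEE Trans. Autom. Control* 47, 2002.

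[10] B. Hassibi, A. H. Sayed, T. Kailath. *Indefinite-Quadratic Estimation and Control.* SIAM, 1999.

[11] A. Megretski, S. Treil. Power distribution inequalities in optimization and robustness of uncertain systems. *J. Math. Systems Estim. Control* 3, 1993.

[12] A. B. Taylor, J. M. Hendrickx, F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Math. Program.* 161, 2017.

[13] D. J. Foster, Y. Han, J. Qian, A. Rakhlin. Online estimation via offline estimation: An information-theoretic framework. *NeurIPS*, 2024.

[14] L. J. Schulman. Coding for interactive communication. *IEEE Trans. Inf. Theory* 42, 1996.

[15] A. Tannenbaum. Feedback stabilization of linear dynamical plants with uncertainty in the gain factor. *Int. J. Control* 32, 1980.

[16] A. Rantzer. On the Kalman–Yakubovich–Popov lemma. *Systems Control Lett.* 28, 1996.

[17] D. Hinrichsen, A. J. Pritchard. Stability radius for structured perturbations and the algebraic Riccati equation. *Systems Control Lett.* 8, 1986.

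[18] M. D. Kirszbraun. Über die zusammenziehende und Lipschitzsche Transformationen. *Fund. Math.* 22, 1934.
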